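\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\hd}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\out}{\mathsf{out}}

\begin{document}
\title{Strategic Formation of Every Topology Computable in Quadratic Space as an Induced Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dhamal and Narahari asked how identical self-interested agents, entering a network one at a time, can be made to settle on a prescribed topology. They gave answers for a few particular families. We characterize the attainable families when the process may start from a finite base graph and the topology is required on every $K$th entrant, for a constant $K$. We use the symmetric connections model, with decay $\delta$ and link cost $c$ in an explicit open set containing $(4/5,1/2)$. For every sequence of graphs $H_n$ computable in $O(n^2)$ space, we construct a base graph from which all orders of myopic moves give the same pairwise stable networks. After $Kn$ entries, $n$ designated entrants induce exactly $H_n$. For rational parameters, no other sequence can be formed in this sense. A linear number of additional nodes is necessary in general. For parameters in the same open set, it is undecidable whether the network grown from a given base graph regains stability after every entry.
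\end{abstract}

\section{Introduction}

Agents in a social or organizational network choose their own links. They benefit from being close to others and pay for each direct connection. An owner who wants a particular structure cannot impose it, and must arrange that the agents reach it and stay there. The usual notion of staying there is due to Jackson and Wolinsky~\cite{jw}.

\begin{definition}
A \emph{move} is the deletion of a link, if this strictly benefits one of its ends, or the addition of a link, if this strictly benefits one end and does not harm the other. A network is \emph{pairwise stable} if it admits no move.
\end{definition}

Dhamal and Narahari~\cite{dn} study the owner's problem in a recursive model. A new node enters whenever the network is pairwise stable, after which the nodes move in an order that the owner does not control. They find conditions under which the outcome is always a star, a complete graph, a bipartite Tur\'an graph or a 2-star. They also obtain $k$-stars, by starting from a suitable \emph{base graph} in place of a single node.

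We show that the choice of base graph is enough to produce a very large class of topologies as induced subgraphs, with one fixed utility function, and we determine this class.

\section{Motivation}

The networks obtained in \cite{dn} have few types of nodes, and each family needs its own derivation. Many useful networks are different. An owner may want a ring, a grid, a balanced tree, or a network of smallest diameter subject to a bound on degrees. Which topologies can strategic formation deliver at all?

Some relaxation is needed before this question can have a broad answer. If a link costs less than its direct benefit, and benefits decay to zero with distance, then stable networks have bounded diameter \cite[Proposition 2]{dn}. A large ring or grid is therefore never the whole network. We ask that the desired topology be the pattern of links among a fixed fraction of the entrants, named in advance. The owner chooses a finite base graph once and never intervenes again.

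The difficulty is that the agents cannot be programmed. They have no internal states and no individual preferences, and any two of them may link at any time. Every link that is meant to last must benefit both ends, and every other pair must be kept apart, however large the network becomes.

\section{Relevant Work}

Jackson and Wolinsky~\cite{jw} introduce the symmetric connections model. Watts~\cite{watts} and Jackson and Watts~\cite{jwatts} study myopic dynamics and improving paths. The inverse problem, the recursive model and the use of base graphs are from Dhamal and Narahari~\cite{dn}. Lichter, Griffin and Friesz~\cite{lgf} obtain stable networks with prescribed degrees by designing the payoffs for that purpose. Kawald and Lenzner~\cite{kl} show that selfish dynamics can cycle in several network creation games, including a bilateral one.

The closest results in form come from distributed computing. Michail and Spirakis~\cite{ms} show that identical finite automata, which switch links on and off under a fair scheduler, can construct large classes of graphs on part of the population while the rest simulates a Turing machine. Chatzigiannakis et al.~\cite{cmnps} obtain quadratic space by storing data on links. Kipouridis, Spirakis and Tsichlas~\cite{kst} design a local threshold rule for links that is Turing complete. We borrow the ideas of an auxiliary population and of memory on links. In those works the designer writes the local rule, whereas here it is dictated by a standard utility function.

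Our scaffold joins graphs to complementary graphs to create unique paths of length two, as in the construction of McKay, Miller and \v{S}ir\'a\v{n}~\cite{mms}. Our controller is a speed-independent circuit in the sense of Muller and Bartky~\cite{mb}.

\section{Contributions of this Paper}

All results concern the symmetric connections model with sequential entry.

\begin{itemize}
\item For parameters in the open set (\ref{eq:range}), every sequence of graphs computable in quadratic space can be formed from a finite base graph, as the subgraph induced on every $K$th entrant. The stable networks do not depend on the order of moves. For rational parameters, quadratic space is also necessary. (Sections~\ref{sec:main} and~\ref{sec:base})
\item For parameters in the same set, no algorithm decides from a base graph whether stability is always regained, or whether a given link is ever formed. (Section~\ref{sec:limits})
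\item Whatever the parameters, the number of additional nodes cannot in general be reduced to $o(n)$. (Section~\ref{sec:limits})
\end{itemize}

We know of no earlier universality result for this model.

\section{The Model}

The utility of a node $y$ in a network $g$ is
\[
U_y(g)=\sum_{z\ne y}\delta^{\,\mathrm{dist}(y,z)}-c\deg(y),\qquad 0<\delta<1,\quad \delta^\infty=0 .
\]
This is the utility of \cite{dn} with $b_i=\delta^i$, no intermediation rents and no entry fee.

An \emph{execution} starts from a pairwise stable base graph $g_0$. Given the stable network $g_{t-1}$, entrant $t$ makes one link. It chooses a link of highest utility among those that would be accepted, and enters if this utility is positive. Moves are then made in any order until a pairwise stable network $g_t$ is reached. We call this stretch of the process the \emph{period} of entrant $t$. The random best responses of \cite{dn} are a special case, and we assume no fairness in the order of moves.

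A \emph{topology} is a sequence $(H_n)_{n\ge1}$, where $H_n$ is a graph on $\{1,\dots,n\}$. It is \emph{computable in quadratic space} if a Turing machine writes the adjacency matrix of $H_n$ on input $1^n$ using $O(n^2)$ tape squares.

\begin{definition}\label{def:form}
A topology \emph{can be formed} if there are a finite base graph and integers $1\le j_0\le K$ such that, in every execution, all entrants enter, all periods are finite, and for every $n$ the entrants
\[
j_0,\ K+j_0,\ \dots,\ (n-1)K+j_0,
\]
taken in this order, induce $H_n$ in $g_{Kn}$. It is formed \emph{uniquely} if, in addition, all executions give the same networks $g_1,g_2,\dots$.
\end{definition}

The graphs $H_n$ and $H_{n+1}$ need not be related.

\section{Analysis of Attainable Topologies}\label{sec:main}

We use the conditions
\begin{equation}\label{eq:range}
\delta+\delta^2-2\delta^3<c<\min\{\delta,\ \delta+\delta^2-\delta^3-\delta^4\}.
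\end{equation}
They can be met for every $\delta>1/2$. For example, they hold for $\delta=4/5$ and $c=1/2$.

\begin{theorem}\label{thm:main}
Suppose that (\ref{eq:range}) holds.
\begin{enumerate}[label=(\alph*),nosep]
\item Every topology computable in quadratic space can be formed uniquely, in the sense of Definition~\ref{def:form}. The base graph and $K$ can be computed from the Turing machine and its space bound, and do not depend on $\delta$ or $c$.
\item If $\delta$ and $c$ are rational, every topology that can be formed is computable in quadratic space.
\end{enumerate}
\end{theorem}

Quadratic space permits a search through all graphs on $n$ vertices. Thus, besides rings, grids and balanced trees, part (a) covers the lexicographically first graph of smallest diameter among those of maximum degree three.

\subsection{When a Link is Profitable}

A node \emph{reaches} the nodes within distance two of it and \emph{lacks} the others. Write $N[z]$ for the closed neighborhood of $z$. For distinct nodes $y,z$, let $g^-$ be the current network without the link $yz$. Let $m(y,z)$ be the number of members of $N[z]$ that $y$ lacks in $g^-$. We say that $y$ \emph{counts} these nodes. Node $y$ \emph{wants} $z$ if adding $yz$ to $g^-$ strictly benefits $y$, and \emph{refuses} $z$ if it strictly harms $y$.

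Put $\theta=(c-\delta+\delta^2)/(\delta^2-\delta^3)$. Conditions (\ref{eq:range}) say that $c<\delta$ and $2<\theta<2+\delta$.

\begin{lemma}\label{lem:three}
If $m(y,z)\ge3$, or if $m(y,z)=2$ and $z$ is at distance four from $y$ in $g^-$, then $y$ wants $z$. If $m(y,z)\le2$ and all nodes are within distance three of $y$ in $g^-$, then $y$ refuses $z$.
\end{lemma}
\begin{proof}
Measure utility in units of $\delta^2-\delta^3$. Paying $c$ to bring $z$ from distance two to distance one is worth $-\theta$. Each counted node adds at least $1$, and at least $1+\delta$ if it was at distance four. No distance increases. If all distances from $y$ are at most three, the gain is exactly $m(y,z)-\theta$.
\end{proof}

\subsection{Intuition Behind the Construction}

An entrant acquires a \emph{role} by being linked to certain nodes of the base graph. A \emph{scaffold} puts almost all pairs of nodes within distance two, leaving out only pairs of roles that we choose. By Lemma~\ref{lem:three}, these omissions determine which links a node wants. Identical agents thus come to have different interests.

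We use these interests to build a finite controller in the base graph. It assigns roles to entrants in cyclic order, so that each $K$ consecutive entrants supply one more \emph{cell}. The links between two cells store a few bits, and $n$ cells give order $n^2$ bits. After each cell is completed, the controller computes $H_n$ in this memory. It stores the result in bits that determine whether the designated entrants want one another.

\section{The Base Graph}\label{sec:base}

\subsection{Roles and Cells}

Let $\Gamma$ be the graph whose vertices are the subsets of $\{1,\dots,14\}$, each identified with its complement. Two vertices are adjacent if they have representatives differing in one element. The vertices form a group under symmetric difference, written $+$, and translations are automorphisms. We call the empty set the \emph{origin}. The graph is $14$-regular and triangle-free, and two distinct vertices have at most two common neighbors. Permuting coordinates shows that the stabilizer of a vertex moves any other vertex through an orbit of size at least $14$.

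Orient $\Gamma$ along an Euler tour, so that all in-degrees and out-degrees are seven. List its vertices, origin first, so that consecutive vertices are nonadjacent. Such a list exists by Dirac's theorem, applied to the complement of $\Gamma$.

Roles come in \emph{blocks}, each a copy of $\Gamma$. Every role that we name below is the origin of its own block.
\begin{itemize}
\item In a \emph{base block}, each role is played by one node. These nodes are linked as in $\Gamma$, and only the origin has links to other blocks.
\item The \emph{cell blocks} have $K$ roles in all, ordered block by block. Nodes called \emph{tokens} receive these roles cyclically. One round of $K$ tokens is a \emph{cell}, and $v[i]$ is the token of role $v$ in cell $i$. All entrants become tokens.
\end{itemize}

The oriented edges of the cell blocks are \emph{inner arcs}. There are also \emph{cross arcs}, each from the origin of a cell block to the origin of a later one. For each arc $v\to u$, a token of role $u$ is to be linked to the latest earlier token of role $v$. That token is its inner or cross \emph{parent}, and \emph{waits} on the arc until it is linked to this \emph{child}. No arc joins cyclically consecutive roles, and no two arcs are opposite. The children of an origin lie in its own cell. A cell is \emph{complete} when the periods of all its tokens have ended.

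We shall declare certain roles in different blocks to be \emph{paired}. This relation is symmetric. The scaffold will give two nodes a common neighbor exactly when their roles are not paired.

\subsection{The Memory}\label{sec:memory}

Fix a finite set of \emph{tracks} $\tau$, one of them called $\out$, and let $\sigma\in\{0,1\}$. Table~\ref{tab} lists the origins of the cell blocks in order. We call $k$ the \emph{key}, and $x$, $q^{\tau\sigma}$, $r^{\tau\sigma}$ the \emph{targets}. Each target $y$ has a \emph{lock} $w_y$. The number $L$ of \emph{ballast} roles $\beta_i$ is one more than the number of targets. The designated entrants are those of role $a^*=a^{\out,1}$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline\hline
Group & Roles, in order & Cross parents & Paired with\\ \hline
1 & $\beta_1,\dots,\beta_L$ & & \\
2 & $k$, all $w_y$, all $a^{\tau\sigma}$ & & \\
3 & $x$ & $w_x$ & $k$\\
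4, for each $\tau$ & $q^{\tau0},r^{\tau0}$ & $a^{\tau0}$, own lock & $x,k$\\
 & $s^\tau_1,s^\tau_2$ & $a^{\tau0},a^{\tau1}$ & $x$\\
5, for each $\tau$ & $\ell^{\tau0}_1,\ell^{\tau0}_2,\ell^{\tau0}_3$ & $x$ & $a^{\tau0}$\\
 & $\ell^{\tau1}_1,\ell^{\tau1}_2,\ell^{\tau1}_3$ & $x$ & $a^{\tau1}$\\
6 & $o_1$ & $x,a^*$ & $a^*$\\
 & $o_2,o_3$ & $a^*$ & $a^*$\\
7, for each $\tau$ & $q^{\tau1},r^{\tau1}$ & $a^{\tau1}$, own lock & $x,k$\\
8, for each target $y$ & $\lambda^y_1,\lambda^y_2,\lambda^y_3$ & $w_y$ & $k$\\
 & $\kappa^y$ & $k,w_y$ & $w_y$\\
9 & $\kappa',\kappa''$ & $k$ & every $w_y$\\
\hline\hline
\end{tabular}
\caption{The origins of a cell. Each pairing between cell roles is listed once.}\label{tab}
\end{table}

The table has the following property.
\begin{equation}\label{eq:one}
\text{No role is paired with two among a cell origin and its cross parents.}
\end{equation}
For complete cells $i$ and $j$, possibly equal, the intended \emph{memory links} are as follows.
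\begin{itemize}
\item $x[i]$ is linked to $a^{\tau\sigma}[j]$ for exactly one $\sigma$. This is the bit $\tau(i,j)$.
\item $k[i]$ is linked to $w_y[j]$ exactly when $i\ne j$.
\item For $i\ne j$, $a^*[i]$ is linked to $a^*[j]$ exactly when $\out(i,j)=\out(j,i)=0$.
\end{itemize}
The bits involving a new cell $j$ will start at $0$. A memory link at this cell becomes \emph{due} when the token of cell $j$ shown under it has been linked to the end that is its parent:
\[
\begin{array}{ccccc}
x[i]\,a^{\tau0}[j] & x[j]\,a^{\tau0}[i] & a^*[i]\,a^*[j] & k[i]\,w_y[j] & k[j]\,w_y[i]\\
s^\tau_1 & \ell^{\tau0}_3 & o_3 & \lambda^y_2 & \kappa''
\end{array}
\]
Here $i<j$, except that the second column also allows $i=j$. No other memory link at cell $j$ becomes due.

\subsection{The Controller}\label{sec:wires}

All nodes introduced here and in Section~\ref{sec:devices} are origins of new base blocks.

To \emph{tie} $y$ and $z$, we link them, pair $y$ with three $\Gamma$-neighbors of $z$, and pair $z$ with three $\Gamma$-neighbors of $y$. A \emph{good} for a role $v$ is a new node that is paired with $v$ and tied to one or more \emph{providers}. Role $v$ \emph{likes} $z$ if $z$ is the sole provider of three goods for $v$. By Lemma~\ref{lem:three}, tied nodes will always want each other, and a node will always want the nodes that it likes.

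A \emph{wire} $y\to z$ is a potential link in which $z$ likes $y$. It has a list of \emph{clauses}, each a set of wires into $y$. For each clause there are three goods for $y$, provided by $z$ and by the tails of the wires in that clause. So $y$ will want $z$ exactly when all wires of some clause are absent. A \emph{chain} is a path or cycle of wires in which each wire after the first has one clause, consisting of the preceding wire. Changes travel along a chain one wire at a time, with alternating sign.

There is one \emph{controller} $C$. In the following two devices the nodes $\rho_i$ are new, and are called \emph{relays}.
\begin{itemize}
\item A \emph{gate} from $y$ to a set $Z$ pairs $y$ with the members of $Z$. It has a chain $C\to\rho_1\to\rho_2\to y\to\rho_3\to C$, with $\rho_2$ tied to all of $Z$. The gate is \emph{closed} when $\rho_2y$ is present, so that $y$ reaches $Z$. Otherwise it is \emph{open}.
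\item A \emph{sensor} from $y$ to $z$ pairs $y$ with $z$. It has a chain $y\to\rho_1\to\rho_2\to C$, with $\rho_1$ tied to $z$. The first wire has no clause, but $\rho_1$ provides two goods for $y$. So $y$ wants this wire exactly when it has no other way to reach $z$. The sensor \emph{fires} when the wire is deleted and \emph{resets} when it is restored.
\end{itemize}

A \emph{program} is a finite list of instructions with jumps. An instruction opens or closes a gate, waits until a sensor has fired or has reset, or waits until one of two sensors has fired and branches accordingly.

\begin{lemma}\label{lem:control}
For every program, $C$ can be given clauses, and further chains through new relays, with the following property. Assume that wires are wanted and refused as described, and that each change of a sensor reaches $C$ before its next change. Assume also that an awaited condition, once true, stays true until the next gate instruction, and that only one alternative of a branch occurs. Then, for every order of moves, the instructions are executed in sequence, each with finitely many moves of wires. The wires come to rest exactly when all chains have settled and the program awaits a false condition.
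\end{lemma}

The proofs of Lemmas~\ref{lem:control}--\ref{lem:memory} are in Appendices~\ref{app:control}--\ref{app:memory}.

\subsection{Devices for Admitting and Addressing Tokens}\label{sec:devices}

A \emph{hub} of a cell role $u$ is a node paired with the seven roles that have an inner arc into $u$. It is to be linked to every token of role $u$. Each request for hubs below creates new ones.

\begin{enumerate}
\item There is one \emph{port} $P$, where entrants will arrive. It is a hub of every ballast role.
\item Each arc $v\to u$ has three hubs of $u$, its \emph{callers}, which are paired with $v$. A cross arc also has three hubs of $v$ that are paired with $u$.
\item Each inner arc $v\to u$ has three \emph{placeholders}, which \emph{stand for} $u$ and are to be linked to the waiting token. Each has one gate to three hubs of $v$. The first placeholder is tied to all hubs of $u$ except the callers of this arc.
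\item The first token of role $u$ is linked to three \emph{pins}, which are paired with all hubs of $u$. For each inner arc $v\to u$ on which it has no parent, it is also linked to three \emph{caps}, which stand for $v$. Each cap is paired with three hubs of $u$.
\item Let $R$ consist of the key and the targets. For each function $t:R\to\{1,2,3\}$ there is a sufficiently large fixed number of \emph{heads} of type $t$. For each $v\in R$, such a head is the sole provider of $t(v)$ goods for $v$. It has a first gate to two hubs of $v$, a second gate to a third hub, and a sensor to a fourth. Every two heads are joined by a gate. A head \emph{holds} the tokens linked to it.
\item The \emph{clients} of $u$ are its hubs other than $P$, and the placeholders of the arcs leaving $u$. Each client has four \emph{handles}, also called handles of $u$. It is paired with three of them and has a sensor to the fourth. Every two handles of $u$ are joined by a gate. Every handle has a gate to $P$, except the handles of hubs of ballast roles.
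\item Role $u$ likes $P$, its clients, its handles, and the pins and caps of its first token.
\end{enumerate}

The controller runs the following program for each cell role $u$ in cyclic order. Here $u^-$ and $u^+$ are the preceding and following roles.
\begin{enumerate}[label=\textit{Step \arabic*.},leftmargin=*]
\item Wait until the sensors of all clients of $u$ have fired.
\item If $u=\beta_1$, run a \emph{memory program}, made of the operations in Lemma~\ref{lem:memory} below.
\item Open the gates of the placeholders of the arcs leaving $u$.
\item Close the gates of the handles of $u^-$ and of the placeholders of the arcs entering $u$. Open the gates of the handles of $u^+$.
\end{enumerate}

\subsection{The Scaffold}

For $t\in\Gamma$, let $\Gamma/t$ be the simple graph obtained by identifying each $a$ with $a+t$. A \emph{fiber} consists of a graph $Q$ and a map $f$ from roles to vertices of $Q$. There are three kinds.
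\begin{itemize}
\item In a \emph{plain} fiber, each block is mapped isomorphically onto its own component of $Q$. We take $3F$ plain fibers, where $F$ is large.
\item For each block and each nonzero $t$ there is one \emph{folded} fiber. It differs from a plain one in that this block is projected onto $\Gamma/t$.
\item For every two unpaired roles in different blocks there is one \emph{merged} fiber. It differs from a plain one in that these blocks share a component, through an isomorphism that matches the two roles and matches no paired roles.
\end{itemize}

We modify every fiber in two ways. First, from each triple of placeholders or caps standing for a role $v$, we choose one \emph{active} member. Its block loses its own component, and is mapped isomorphically onto the block of $v$, origin to $v$, and then by $f$. The chosen block must not be folded or merged in this fiber, and must have no pairing with a block merged with that of $v$. Each member of a triple is active in $F$ plain fibers. Second, we add to $Q$ a \emph{spare} component $\Gamma/t$ for every $t\in\Gamma$.

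The vertices of all the graphs $Q$ become nodes of the network. Two of them are linked when they belong to the same fiber and are \emph{not} adjacent in $Q$. A node of role $v$ is to be linked to $f(v)$ in every fiber.

Finally we add $F$ copies of $\Gamma$, called \emph{fillers}. In each fiber, each filler is mapped onto a component by a translation followed by the projection, and its nodes are linked to their images. We require the following.
\begin{enumerate}[label=(F\arabic*),nosep]
\item Any two nodes of different fibers have three common filler neighbors.
\item Each filler node shares an image with each role and with each other filler node.
\item Each filler is mapped injectively in at least three fibers.
\end{enumerate}
Fiber and filler nodes are \emph{scaffold nodes}, and all others are \emph{role nodes}. The \emph{scaffold links} are the links at scaffold nodes and the links inside base blocks.

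\subsection{Directing the Evolution}

In a \emph{resting network} for role $u$, the last token has role $u^-$ and the links are as follows.
\begin{itemize}
\item All scaffold links and ties are present, and each token is linked to its parents, hubs, pins and caps.
\item The last token is linked to $P$ and to all handles of $u^-$. Each token waiting on an inner arc is linked to the three placeholders of that arc.
\item The memory links are the intended ones between complete cells and the due ones at the incomplete cell. Some heads each hold one key of a complete cell.
\item The open gates are those of the handles of $u^-$ and $u$, those of the placeholders in use, and the two key gates of each head in use. All chains have settled, and the controller waits in Step 1 for $u$.
\end{itemize}
The base graph is a resting network with $n_0\ge3$ complete cells and the first token of one more cell. The choices are made in this order: tracks and memory program, cell roles, devices, controller, scaffold, and $n_0$.

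Consider the period of an entrant $e$ of role $u$, and let $e^-$ be the preceding token. The \emph{first phase} lasts until Step 1 is completed, and the rest is the \emph{second phase}. The \emph{permanent} links are those in the first item above, excluding links at $e$. The \emph{variable} links are:
\begin{enumerate}[label=(V\arabic*),nosep]
\item from $e$ to $P$, its parents, the clients and handles of $u$, and the nodes $f(u)$;
\item from $e^-$ to $P$ and the handles of $u^-$;
\item from a placeholder of an arc to the latest token of the tail role, if that token has no child on the arc other than $e$;
\item wires, and links from heads to keys and targets of complete cells;
\item links of the forms $xa$, $kw$, $a^*a^*$ whose ends are neither $e$ nor inner parents of $e$.
\end{enumerate}
\smallskip
A network in this period is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),nosep]
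\item It has all permanent links and $eP$, and otherwise only variable links.
\item The links (V3) not at $e$ are present, except that from Step 4 onward those of arcs into $u$ may be missing. An inner parent of $e$ that has lost one is \emph{exposed}. The gate of a placeholder is open only while the placeholder is linked to a token that has all its hubs.
\item Among handles, only those of $u^-$, $u$, $u^+$ have open gates. In the first phase, all links (V2) are present and the gates for $u^+$ are closed. In the second phase, $e$ is linked to all clients of $u$.
\item Every memory link present at the incomplete cell is due. Except while the memory program runs, the $xa$ and $kw$ links between complete cells are as intended, and each head holds at most one token and lacks only goods and $e$.
\end{enumerate}

\begin{lemma}\label{lem:scaffold}
The scaffold exists for large $F$. In a regular network the following hold.
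\begin{enumerate}[label=(\alph*),nosep]
\item Two role nodes other than $e$ have a common fiber neighbor exactly when they are unpaired. Any two nodes other than $e$ are joined by a path of at most three permanent scaffold links.
\item A node other than $e$ reaches every scaffold node, except that an exposed node may lack nodes $f(u)$.
\item Both ends want each permanent scaffold link. Scaffold nodes refuse all absent links, except possibly those from $f(u)$ to $e$.
\item The entrant wants each $f(u)$. Whether $f(u)$ wants $e$ depends only on links between role nodes. It refuses $e$ if no node is exposed. It wants $e$ if $e$ has all its parents and the placeholders of the arcs into $u$ have left them.
\end{enumerate}
\end{lemma}

Part (a) gives the distance hypothesis of Lemma~\ref{lem:three} for every node but $e$. In the second phase $e$ is linked to $P$ and to the second placeholder of some arc. No role is paired with both, so $e$ too is within distance three of every node. In the first phase, every node except the handles of $u$ reaches $P$. The only existing links whose refusal we use in that phase are wires whose tails are linked to $e$ or unpaired with $P$. So we may use the rule that $m\le2$ means refusal for all nodes but $e$ and, in the first phase, the handles of $u$. For these handles, a link to a node outside $N[e]$ may be worth an extra $\delta$ units.

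\begin{lemma}\label{lem:stray}
In a regular network, both ends want every permanent link, and every link that is neither permanent nor variable is refused by one end. Wires are wanted and refused as described in Section~\ref{sec:wires}.
\end{lemma}

\begin{lemma}\label{lem:memory}
When no memory operation is in progress, the intended memory links between complete cells are wanted by both ends, and the other links (V5) between them are refused by one end. In Step 2 the controller can maintain a fixed number of registers that name complete cells. In finitely many moves, and preserving regularity, it can copy a register, read or write $\tau(i,j)$, and find, given $i$, $\tau$ and $\sigma$, the cell $j$ with $\tau(i,j)=\sigma$ when there is exactly one.
\end{lemma}

\begin{proposition}\label{prop:period}
Let $n_0$ be large enough and let the memory program terminate. From a resting network for $u$, the next node enters, every sequence of moves is finite, and every maximal sequence ends in the same resting network for $u^+$.
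\end{proposition}
\begin{proof}
\hd{Entry:} A resting network has diameter at most three. Up to a term independent of $y$, the entrant's utility from a link to $y$ is
\[
(\delta^2-\delta^3)\deg(y)-(\delta^3-\delta^4)\cdot\#\{\text{nodes that $y$ lacks}\}.
\]
With $N$ complete cells, $P$ has degree at least $LN$ and lacks only a bounded number $A_1$ of handles. Every other node has degree at most $(L-1)N+A_2$, with $A_2$ independent of $N$. Indeed, a key has $L-1$ neighbors per cell, a node $x$ has one per track and cell, and any other node has at most two per cell, apart from boundedly many neighbors in all. If $n_0>A_1+A_2$, then $P$ is the unique best choice. As $c<\delta$, both $e$ and $P$ gain from the link.

We now follow the variable links. The description shows that each move preserves regularity, so by induction and Lemma~\ref{lem:stray} no other move occurs. The entrant wants every link (V1). It likes the base origins involved, and it wants its parents and the nodes $f(u)$ by Appendix~\ref{app:stray} and Lemma~\ref{lem:scaffold}.

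\hd{First phase:} No gate moves, no node is exposed, and no $f(u)$ is linked to $e$. A handle of $u$ with a gate to $P$ lacks $P$ and is at distance four from $e$. It wants $e$ by Lemma~\ref{lem:three}. No other node does, so one such handle links first. While it is the only one, both it and $P$ keep their links to $e$, by the same case of Lemma~\ref{lem:three}. A second such handle counts $e$, $P$ and the first handle. Once two are linked, all the other handles of $u$ want $e$.

A client wants $e$ at the latest when its first three handles are linked to $e$. A parent wants $e$ at the latest when its three callers are. The handles, clients and parents are pairwise nonadjacent, so their counts for $e$ never decrease in this phase.

The count of $P$ can lose only the term $e$, which happens when a neighbor of $P$ links to $e$. If $u$ is a ballast role there is no such neighbor. Otherwise that neighbor does not count $e$ and needs three handles or three callers. In either case three handles are already linked to $e$, and $P$ counts them. Thus links at $e$ are only added, and moves remain available until all sensors have fired and Step 1 is completed.

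\hd{Second phase:} Every role node in (V1) now counts three nodes other than $e$. For a handle or $P$, these are fourth handles of placeholders. For a parent they are its callers. A client counted two such nodes when it linked, and now also counts its fourth handle. These terms last through the period, so any missing links of this kind are added and none is deleted.

Step 2 is covered by Lemma~\ref{lem:memory}. In Step 4, a placeholder of an arc into $u$ goes from a count of at least three to a count of at most one. It leaves its token and does not return. The other placeholders in use keep their tokens, since they count three hubs.

The nodes $e$ and $e^-$ are nonadjacent. So the counts for $e^-$ of the handles of $u^-$ only decrease, and they end at one or less. These handles leave $e^-$, and the sensors of their clients reset. For the same reason $P$ leaves $e^-$, unless $e^-$ is a ballast token. Each sensor of a client changes at most once in a period, so the assumptions of Lemma~\ref{lem:control} hold.

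\hd{Memory links at the incomplete cell $j$:} In a link (V5), one end counts $e$ only if $e$ is a cross child of the other. Table~\ref{tab} gives the following counts.
\begin{itemize}
\item For $a^{\tau0}[j]$, node $x[i]$ counts $q^{\tau0},r^{\tau0},s^\tau_1$ as they arrive. For $w_y[j]$, node $k[i]$ counts $y,\lambda^y_1,\lambda^y_2$.
\item For $x[j]$, node $a^{\tau\sigma}[i]$ counts at most $e$ until the three $\ell^{\tau\sigma}$ arrive in succession. The same holds for $a^*[j]$, node $a^*[i]$ and the three $o$.
\item For $k[j]$, node $w_y[i]$ counts at most $\kappa^y$ and $e$ until $\kappa'$ arrives. The last cross children of $k$ are $\kappa',\kappa''$. The count ends at three if $i<j$, and at two if $i=j$.
\item Node $a^{\tau1}[i]$ refuses $x[j]$ until a period in which $x[j]$ already has its links to all $a^{\tau0}$. For $i<j$, node $x[i]$ counts at most one node for $a^{\tau1}[j]$ before it is linked to $a^{\tau0}[j]$. Once an $x$ is linked to an $a^{\tau0}$, it counts only $q^{\tau1}$, $r^{\tau1}$ and $e$ for the $a^{\tau1}$ of that cell. These are at most two nodes, because $q^{\tau1},r^{\tau1}$ are the last cross children of $a^{\tau1}$.
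\end{itemize}
When a link becomes due, the end not considered in this list already counts three nodes. So a link is refused by one end until it is due, and is wanted by both ends afterward.

\hd{Termination:} Links between role nodes change only finitely often. Between two such changes, each link from $e$ to a node $f(u)$ moves at most once, by Lemma~\ref{lem:scaffold}(d). Hence every sequence of moves is finite. No move is available exactly when all the changes above have occurred and $e$ is linked to every $f(u)$. This is a resting network for $u^+$. Its bits and registers are determined by the program.
\end{proof}

The base graph has the form of the last network of such a period, so it is pairwise stable.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Use tracks $\mathsf{seen}$, $\mathsf{next}$, $\mathsf{prev}$, $\mathsf{same}$, $\out$ and some work tracks. Call the last complete cell of the base graph cell $0$. Initially $\mathsf{seen}(0,j)=1$ for all complete cells $j$, $\mathsf{same}(0,0)=1$, and all other bits are $0$. One register names cell $0$. Another names the latest processed cell, initially also $0$.

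Entrant $Kn$ has role $\beta_1$, and when it arrives cell $n$ has just become complete. The memory program finds this cell as the only $j$ with $\mathsf{seen}(0,j)=0$. It sets
\[
\mathsf{seen}(0,n)=\mathsf{next}(n-1,n)=\mathsf{prev}(n,n-1)=\mathsf{same}(n,n)=1
\]
and updates the second register. By Lemma~\ref{lem:memory}, registers can now be increased, decreased and compared within $\{0,\dots,n\}$.

A fixed number of work tracks holds a tape of length $O(n^2)$, with a position stored in two registers and the finite control. The program clears these tracks and simulates the machine on $1^n$. For distinct $i,j\in\{1,\dots,n\}$ it then sets $\out(i,j)=0$ if $ij$ is an edge of $H_n$, and $\out(i,j)=1$ otherwise. By Proposition~\ref{prop:period}, all executions give the same stable networks, and $a^*[1],\dots,a^*[n]$ induce $H_n$ in $g_{Kn}$. Every choice in the construction can be made by finite search, and none involves $\delta$ or $c$.

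(b) Simulate the first $Kn$ periods, always taking the lexicographically first available choice. The network has $O(n)$ nodes, so its adjacency matrix takes $O(n^2)$ bits. Breadth-first search takes $O(n\log n)$ further bits, and utilities are rationals of $O(n)$ bits. The simulation terminates by Definition~\ref{def:form} and yields $H_n$.
\end{proof}

\section{Limits of the Inverse Problem}\label{sec:limits}

Dhamal and Narahari~\cite{dn} verify each of their designs by a finite case analysis that covers all network sizes. No procedure can do this for arbitrary base graphs.

\begin{theorem}
Fix $\delta$ and $c$ satisfying (\ref{eq:range}). No algorithm decides, given a pairwise stable base graph, whether the network regains stability after every entry. Nor does any algorithm decide whether two given nodes of the base graph are ever linked.
\end{theorem}
\begin{proof}
Given a Turing machine $M$, let the memory program simulate $n$ steps of $M$ on the empty input after cell $n$ is completed. For the first problem, let it open and close an otherwise unused gate between two idle heads forever if $M$ has halted. In that period a move is always available. If $M$ never halts, all periods are finite by Proposition~\ref{prop:period}. For the second problem, let the program set $\tau(0,0)=1$ on an otherwise unused track if $M$ has halted. Then $x[0]$ and $a^{\tau1}[0]$ are linked at some time exactly when $M$ halts. Either algorithm would solve the halting problem.
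\end{proof}

Theorem~\ref{thm:main} uses $O(n)$ additional nodes. This order cannot be improved in general.

\begin{proposition}
Let $H_n$ be complete for even $n$ and edgeless for odd $n$. For any $\delta$ and $c$, suppose that an execution passes, in order, through stable networks in which nodes $z_1,\dots,z_n$ induce $H_n$. For even $n\ge4$, the $n$th of these networks has at least $2n-1$ nodes.
\end{proposition}
\begin{proof}
The link $z_1z_2$ is deleted at some time. A deletion saves $c$ and loses at least $\delta-\delta^2$, so $c>\delta-\delta^2$. Let $n\ge4$ be even. Deleting $z_1z_j$ leaves $z_j$ at distance two from $z_1$. By stability, it must also move some other node $y_j$ farther from $z_1$. All shortest paths from $z_1$ to $y_j$ therefore begin with $z_1z_j$. So $y_2,\dots,y_n$ are distinct and lie outside the clique.
\end{proof}

\section{Conclusion}

For rational parameters satisfying (\ref{eq:range}), the topologies that a finite base graph can produce on every $K$th entrant are exactly those computable in quadratic space. Identical myopic agents suffice, without entry fees, rents or conditions that change over time.

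The construction is not a practical design. Both $K$ and the base graph are very large, and a period lasts at least as long as the simulated computation. We leave open how small $K$ can be, whether the characterization holds for other link costs, and which topologies can be formed on the whole network.

\appendix
\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:control}}\label{app:control}

\begin{proof}
We use a Boolean variable for each gate, each sensor and each state of a finite automaton defined below. Each state gets a chain of five wires from $C$ to $C$ through new relays. A variable is $1$ when the last wire of its chain is present. All chains have an odd number of wires, so in a settled chain the first and last wires agree. A gate variable is then $1$ when the gate is closed, and a sensor variable is $0$ when the sensor has fired.

The first wire of a gate or state $\xi$ can be given any rule $\varphi_\xi$ that is a disjunction of conditions of the form ``these other variables are all $0$''. Call $\xi$ \emph{excited} if $\varphi_\xi\ne\xi$. If $\varphi_\xi$ stays fixed while $\xi$ is excited, its five wires move once each, in order, and $\xi$ takes the value $\varphi_\xi$.

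Write the program as a finite automaton whose state determines the intended positions of the gates. A transition has at most one guard, $\xi=0$ or $\xi=1$. A gate instruction is an unguarded transition that changes one intended position, followed by a transition guarded by the new value of that gate. A branch is a pair of transitions with guards of the form $\xi=0$. Insert idle transitions so that one follows every guarded transition, and so that there are no loops or opposite transitions.

The rule of a gate says that all states in which it should be open are $0$. The rule of a state $\alpha$ is the disjunction of the following conditions.
\begin{enumerate}[label=(\roman*),nosep]
\item All other states are $0$.
\item For a transition $\alpha'\to\alpha$: all states but $\alpha',\alpha$ are $0$, and $\xi=0$ if that is its guard.
\item For a transition $\alpha\to\alpha''$ with guard $\xi=1$: all states but $\alpha,\alpha''$ are $0$, and $\xi=0$.
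\end{enumerate}

Suppose that only the state $\alpha$ is $1$. No predecessor is excited through (iii), since a guard stays true through the idle transition after it. A successor $\alpha''$ is excited through (ii), at once or when its guard $\xi=0$ holds. Only one successor is ever excited. When $\alpha$ and $\alpha''$ are both $1$, no third state is excited and $\alpha''$ is sustained by (ii). The state $\alpha$ is then excited, at once or when the guard $\xi=1$ holds, and it falls to $0$.

By assumption, guards stay true during these steps. A gate that has been excited stays excited until it changes, because the next transition waits for it. So no excitation is withdrawn, and the automaton proceeds as claimed.
\end{proof}

\section{Proof of Lemma~\ref{lem:scaffold}}\label{app:scaffold}

We first record a fact about regular networks. Let $W$ consist of $e$ and its parents. Then
\begin{equation}\label{eq:two}
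|N[z]\cap W|\le2\qquad\text{for every }z\ne e.
\end{equation}
The parents are pairwise nonadjacent, because $\Gamma$ is triangle-free and no link between two cross parents of a token is ever due. This settles the case $z\in W$. Another token in the block of $u$ is adjacent to at most two inner parents. It can be adjacent to a cross parent only if it has role $u$, and then it is adjacent to no inner parent. A token in another block is adjacent to members of $W$ only through origins, and at most two parents are origins. A fiber node is the image of at most two cell roles. Finally, (R1) and (R4) allow no node of a base block three neighbors in $W$.

\begin{proof}
\hd{Existence:} Two blocks have fewer than $14$ pairings between them. For a merged fiber, choose uniformly among the isomorphisms that match the two prescribed roles. Any given pairing is matched with probability at most $1/14$, by the bound on orbits. So a suitable isomorphism exists.

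Blocks of placeholders and caps have no pairings with one another or with cell blocks. The three blocks of a triple have pairings with disjoint sets of blocks. Hence at most two members of a triple are excluded in any fiber, and an active member exists. Paired roles never have the same image.

Map the fillers independently at random, choosing a component and a translation uniformly in each fiber. The sizes of the graphs $Q$ do not depend on $F$, and there are $O(F)$ fibers. So (F1)--(F3) make $O(F^2)$ demands. Each asks for at most three successes in at least $F$ independent trials, whose success probability is bounded below independently of $F$. For two nodes of one filler with difference $t$, a success is the choice of the spare component $\Gamma/t$. Each demand fails with probability $e^{-\Omega(F)}$, so all can be met for large $F$.

\hd{Parts (a) and (b):} Unpaired roles share an image in a folded or merged fiber, and paired roles never do. Paired roles lie on different components of a plain fiber, where their images are linked. Two fiber nodes are within distance two, by (F1) or through another component of their fiber. With (F2), this gives (a) and settles all pairs in (b) except a role or filler node $y$ and a fiber node $b$.

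If $b$ is not adjacent to $f(y)$ in $Q$, then $y$ reaches $b$ through $f(y)$. Otherwise some $\Gamma$-neighbor of the position of $y$ is mapped to $b$. Then $y$ is linked to a node in that position, or to the active placeholder or cap standing for it. That node is linked to $b$, unless it is $e$. By (R2), the only possible failure is that $y$ is exposed and $b=f(u)$.

\hd{Links between a role or filler node $y$ and $b=f(y)$:} Node $y$ counts all nodes of a spare component on which it does not lie. This includes the case $y=e$.

For the other direction, take as candidates the non-origin $\Gamma$-neighbors of $y$ if $y$ is in a base block or filler. For a token, take its seven inner parents, or its seven inner children if it lies in the first cell. The image of a candidate $z$ is equal to $b$ or adjacent to it in $Q$. So $b$ counts $z$ unless $z$, or a neighbor of $z$ other than $y$, is mapped to $b$.

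A candidate has no other neighbor with the role of $y$, and none standing for that role. Folding spoils at most two candidates, since two vertices of $\Gamma$ have at most two common neighbors. Merging spoils at most one. Indeed, only the origin of the other block can be adjacent to a candidate, and its neighbors in a given cell block all have one role. The exceptions are the links from $P$ to $e$ and $e^-$, which are not candidates. Hence $b$ wants $y$. The same argument applies to $y=e$ under the last hypothesis of (d).

\hd{Other scaffold links:} For a link $bb'$ in a fiber, $b$ counts three filler neighbors of $b'$. Their $\Gamma$-neighbors are not mapped to $b$, since $b$ and $b'$ are nonadjacent in $Q$. For a link $yz$ in a filler, $y$ counts $f(z)$ in the fibers given by (F3). For a link in a base block, use the plain fibers in which the block has its own component.

\hd{Absent links:} By (b), a scaffold node lacks only $e$, except that $f(u)$ may also lack exposed parents. All nodes are within distance three of it, since it reaches $P$. Now (\ref{eq:two}) gives the rest of (c). The count of $f(u)$ for $e$ consists of members of $W$ and depends only on links between role nodes. It is at most one when no node is exposed. This completes (d).
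\end{proof}

\section{Proof of Lemma~\ref{lem:stray}}\label{app:stray}

\begin{proof}
By Lemma~\ref{lem:scaffold}, a role node that is neither $e$ nor exposed can lack only $e$ and nodes paired with it.

\hd{Permanent links:} Each end of a tie counts three $\Gamma$-neighbors of the other. A token, including $e$, counts three goods for each node that it likes. For an inner parent $v$ it counts the nodes $f(v)$ of the plain fibers. For a cross parent it counts the three hubs of the parent that are paired with it. A parent counts the three callers for its child. Pins and caps count three hubs.

A hub counts three pins for the first token of its role. For any later token other than $e$, it counts the seven inner parents, whose placeholders for that arc have left. The hub $P$ may reach up to four of these through $e$ and $e^-$, which leaves three.

\hd{Wires:} The receiving end of a wire likes its tail. The tail counts three goods for each satisfied clause and otherwise at most $e$. For the first wire of a sensor, it counts two goods and possibly the sensed node. This gives the stated behavior. The extra $\delta$ for a handle is immaterial, since its count for a relay is zero or at least three.

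\medskip
Call a link \emph{stray} if it is neither permanent nor variable and neither end refuses it. We eliminate its possible ends in turn. Scaffold nodes are eliminated by Lemma~\ref{lem:scaffold}.

\hd{Non-origins of base blocks, pins, caps, and goods for base roles:} Each lacks at most two nodes.

\hd{Other goods:} Let $t$ be a good for a cell role. A node that is neither $e$ nor exposed counts at most $t$ and its provider. If $y$ is $e$ or exposed, the tokens in $N[y]$ have distinct roles. So $t$ counts at most $e$ and one other token for $y$.

\hd{The controller and the relays:} They lack only $e$ and their goods. These goods are provided only by the other ends of their wires.

\hd{Handles:} For a handle $h$, a remaining base node counts at most $h$ and one token. Now let $z$ be a token such that $hz$ is not variable. Then $h$ can count only $e$, $P$ and its client. It lacks $P$ only if it belongs to $u^-$, $u$ or $u^+$. If it counted all three, $z$ would have that same role and lie in $N[e]$. Since no arc joins consecutive roles, we would have $z=e$, and the link would be variable.

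It remains to allow for the extra $\delta$ when $h$ belongs to $u$ in the first phase. No node is exposed, so only tokens of role $u$ could accept $h$. For an earlier such token, $h$ counts at most one node. Indeed, that token is linked to $P$ only if $u$ is a ballast role. In that case a handle paired with $P$ belongs to a placeholder, which is not linked to that token. As $1+\delta<\theta$, the handle refuses.

\hd{Placeholders, hubs and the port:} Among the remaining nodes, none is adjacent to their goods. Only $e$ and $e^-$ can be adjacent to handles that they lack, and then the link is permanent or variable. Apart from goods and handles, a placeholder lacks only $e$, by (R2).

A hub reaches the tokens paired with it through tokens of its own role or through first placeholders. The exceptions are $e$, the one token waiting on its arc if it is a caller, and the exposed nodes if it is a hub of $u$. A hub created for a head may also lack that head while the memory program runs. So either a hub lacks at most two relevant nodes, or it lacks only members of $W$. In the second case (\ref{eq:two}) applies. This includes the hub $P$.

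\hd{Heads:} A head counts at most one node for another head. The hubs and heads paired with it are adjacent to no tokens other than keys and targets. It lacks them only while the memory program runs, when all keys and targets lie in complete cells. Its links to these are variable.

\hd{Tokens:} Both ends of a stray link must now be tokens. Let $\mu(y,z)$ be the number of tokens paired with $y$ that $y$ counts for $z$. By (\ref{eq:one}), $\mu(y,z)\le1$ if $z$ is not an origin, or if its only neighbors among cell origins are its cross parents. In particular, this holds when $z$ is $e$ or an inner parent of $e$, and when the role of $z$ is not of the form $x$, $k$, $w$ or $a$.

Say that $y$ \emph{seeks} $z$ if $y$ waits on an arc into the role of $z$. Suppose that $y\ne e$ is not exposed and does not seek $z$, and that $yz$ is not a link between parent and child. Then
\begin{equation}\label{eq:mu}
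m(y,z)\le\mu(y,z)+1 .
\end{equation}
The extra node is either $e$ or a caller not yet linked to $e$, the latter when $y$ linked to $e$ after only two callers had done so. The two cannot occur together, as in the second case $y$ reaches $e$. By (\ref{eq:mu}), all tokens but its parents refuse $e$.

Next let $z$ be exposed. By (\ref{eq:mu}), a token $y\ne e$ refuses $z$ unless it is exposed or seeks $z$. No token waits on a cross arc into an exposed origin, since the current cell has just supplied that origin. So $y$ lies in the block of $u$ and has a role other than $u$. It is therefore adjacent to exactly one node $f(u)$, in the fiber folded by the difference of the two roles. It is adjacent to no hub of $u$, and $\mu(z,y)=0$. Including $e$, we get $m(z,y)\le2$.

Finally let neither end be $e$ or exposed. By (\ref{eq:mu}), each end must seek the other or have $\mu\ge2$ for it. They cannot both seek, since no arcs are opposite.

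Suppose that $z$ seeks $y$ and $\mu(y,z)\ge2$. Then $z$ is an origin of the incomplete cell waiting on a cross arc, and $y$ lies in a complete cell. The order in Table~\ref{tab} and (R4) exclude each possible role of $y$.
\begin{itemize}
\item If $y$ is a target, then $z$ is a lock or an $a^{\tau\sigma}$ and has no neighbor paired with $y$ yet.
\item If $y$ is an $s^\tau$, the only $x$ that it can lack is the one in the incomplete cell.
\item If $y$ is an $\ell^{\tau\sigma}$, then $z$ has role $x$ and has no neighbor of role $a^{\tau\sigma}$ yet.
\item If $y$ is an $o$, then $z$ has no neighbor of role $a^*$ yet, so $y$ counts at most $z$.
\item If $y$ is a $\lambda$, it can lack only the key of its own cell and that of the incomplete cell. The latter is not adjacent to the lock $z$.
\item If $y$ is a $\kappa$, then $z$ has no lock as a neighbor yet, so $y$ counts at most $z$.
\end{itemize}

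So $\mu\ge2$ in both directions, and both roles are of the forms $x,k,w,a$. The tokens paired with an $a$ force the link to be $ax$ or $a^*a^*$. Those paired with a $w$ force it to be $wk$. For the links $xx$, $xk$ and $kk$ we have $\mu\le1$. The link is therefore of kind (V5), and is not stray.
\end{proof}

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

\begin{proof}
Origins of complete cells are not adjacent to $e$, so $e$ occurs in none of the counts below.

\hd{Stored bits:} Node $a^{\tau\sigma}[j]$ always wants $x[i]$, since it counts three tokens $\ell$. For its present link on track $\tau$ into cell $j$, node $x[i]$ counts the four tokens $q,r,s_1,s_2$. For the absent link it counts only $q,r$.

A key always wants a lock, since it counts three tokens $\lambda$. For $k[i]$, the lock $w_y[j]$ counts $\kappa'[i]$ and $\kappa''[i]$, and counts $\kappa^y[i]$ exactly when $i\ne j$.

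For $a^*[i]$, node $a^*[j]$ counts $o_2[i]$ and $o_3[i]$. It counts $o_1[i]$ exactly when it is not linked to $x[i]$, that is, when $\out(i,j)=0$. This proves the first assertion. The links $a^*a^*$ affect none of the other decisions in this appendix, and each change of a bit permits at most one further move of such a link.

Ignoring paths through heads, we obtain two facts.
\begin{enumerate}[label=(M\arabic*),nosep]
\item The key $k[i]$ lacks a target $y[j]$ exactly when $i=j$.
\item Node $x[i]$ lacks $r^{\tau\sigma}[j]$ exactly when $\tau(i,j)\ne\sigma$.
\end{enumerate}

\hd{Operations of a head:} For a head of type $t$, a token of role $v$ counts $t(v)$ goods. It also counts the tokens held by the head that are paired with it and not otherwise reached. A head will hold at most one token of each role. The controller has three operations for a head $\eta$ and a role $v$.

\emph{Copy} applies when $t(v)=3$ and another head $\eta'$ holds a token $z$ of role $v$. Open the first gate for $v$ and the gate between the heads. Now $\eta$ counts two hubs for every token of role $v$, and counts $\eta'$ for $z$ alone. So it links to $z$, and its sensor fires. Wait for this, open the second gate, and close the gate between the heads. The head keeps $z$ for the sake of its hubs. The open gate between the heads adds at most one to a count of $\eta'$ that was zero or at least three, so it causes no other move.

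\emph{Search} opens both gates for $v$. The head then wants every token of role $v$ until it holds one. We use this only when at most one token wants the head. If one does, the link forms and the sensor fires, and the controller waits for this.

\emph{Release} closes the first gate and then the second, and waits until the sensor has reset. Once the first gate is closed, $\eta$ counts at most two nodes for any token of role $v$, so it gives up its token and takes no other.

\hd{Registers and finding:} A register is a head of constant type $3$ that holds one key. To obtain $y[j]$ from $k[j]$, a head with $t(k)=3$ and $t(y)=2$ copies the key and searches for $y$. By (M1), only $y[j]$ wants it. A spare head of constant type $3$ copies the result, and the searching head releases its tokens in reverse order. The same procedure obtains $k[j]$ from $y[j]$. To find $j$ with $\tau(i,j)=\sigma$, use it with a head that copies $x[i]$ and searches for $r^{\tau,1-\sigma}$. By (M2), the result lies in the required cell.

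\hd{Reading:} A \emph{$\sigma$-probe} is a head with $t(x)=1$, and all other values $3$, that copies $k[i]$ and $r^{\tau\sigma}[j]$ and searches for $x$. A token of role $x$ wants it only if it lacks both held tokens. By (M1) and (M2), only $x[i]$ can want it, and does so exactly when $\tau(i,j)\ne\sigma$. Start both probes. Exactly one sensor for $x$ fires. Branch on it and release both probes.

\hd{Writing:} Read the bit first. Suppose that it is $\bar\sigma=1-\sigma$ and must become $\sigma$. Place the tokens needed below on separate spare heads. Start a $\sigma$-probe and wait until it holds $x[i]$. Then let a head of constant type $3$ copy $q^{\tau\bar\sigma}[j]$, $r^{\tau\bar\sigma}[j]$ and $x[i]$. Three moves follow, each enabled by the one before.
\begin{enumerate}[nosep]
\item For $a^{\tau\bar\sigma}[j]$, node $x[i]$ counts only $s^\tau_1,s^\tau_2$, and deletes that link.
\item For $a^{\tau\sigma}[j]$, it counts $s^\tau_1,s^\tau_2,q^{\tau\sigma}$, and that link forms.
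\item It now reaches $r^{\tau\sigma}[j]$ through the new link, so it deletes its link to the probe.
\end{enumerate}
No token of role $x$ now wants the probe, so its sensor resets. The controller waits for this and releases the heads used. For its former link, $x[i]$ then counts only two nodes, so the new bit persists.

In all these operations, each change of a sensor is awaited before the instruction that can undo it. So the assumptions of Lemma~\ref{lem:control} hold. Only variable links move, and each operation takes finitely many moves.
\end{proof}

\end{document}
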